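# Which generalized linear models can hide an independent cause?

Claude

*Autonomous unpublished manuscript*

## Contents

Introduction
1. Hidden causes in generalized linear models
2. A classification
3. Size-biased families other than the gamma
4. Links with invariant prediction

Bibliography
Appendix

## Introduction

Few regression models contain every cause of their response. When an omitted cause is independent of the covariates we keep, we tend to regard it as part of the noise. For a linear model with Gaussian variables this is exactly right. The reduced model is again linear and Gaussian, with a larger variance, and nothing in the data shows that a cause is missing.

This limits the method of invariant prediction [Peters et al., 2016], which reports a variable as causal only if every model without it can be rejected. The essay *New advances in causal inference* [Essay, 2016] extends the method to exponential dispersion families. Its null hypothesis (2.4) calls a set of predictors plausible if the response follows a generalized linear model in them, for *some* dispersion and *some* link function. We therefore ask which generalized linear models remain generalized linear models when an independent cause is left out.

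For the mean alone, much is known. Gail et al. [1984] single out the identity and log links as those which preserve regression coefficients. Wang and Louis [2003] construct random effects which preserve a given link; see also Kenward and Molenberghs [2016]. For the whole distribution, the case of known dispersion follows from the overdispersion of mixtures [Shaked, 1980]. With unknown dispersion, the normal and gamma families are classical examples (for the latter see e.g. Gleser [1989]).

The same question arises in causal discovery. Kook et al. [2023] discuss the failure of closure under marginalization for transformation models, and Bodik and Chavez-Demoulin [2025] show that such closure obstructs identification from one environment. Polinelli et al. [2024] obtain generic identification from one environment when the dispersion is known. We know of no classification which covers general families and links with unknown dispersion.

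We give one here, under a mild condition on the support. Apart from binary responses, an independent cause can be hidden in exactly three ways:

- by a normal family with the identity link;
- by a gamma family with the log link;
- by a family in which size-biasing amounts to a change of dispersion.

Only the first two remain if the reduced model must keep the same link. One might expect the third case to contain nothing but gamma families, by analogy with the theorem of Ferguson [1962] on location parameters in exponential families. This is false. We construct further infinitely divisible families, which branch off from the gamma at a discrete sequence of dispersion ratios, the first being approximately 2567.

Section 1 sets up the problem and describes the three mechanisms. Section 2 proves that there are no others, and Section 3 constructs the new families. In Section 4 we deduce that, in a large class of structural equation models, any one intervention which changes the distribution of the response identifies all of its parents.

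## Section 1
## Hidden causes in generalized linear models

We fix our conventions in Section 1.1 and give the examples in Section 1.2.

### 1.1 Families and links

An *exponential dispersion family* consists of non-degenerate distributions $P_{\theta,\sigma}$ with densities

$$a(y,\sigma)\exp\left(\frac{y\theta-K(\theta)}{\sigma}\right),\qquad \theta\in\Theta, \tag{1.1}$$

with respect to a measure $\nu$, where $a>0$. We take the open interval $\Theta$ to be maximal, so that $\Theta/\sigma$ is the interior of the set of $u$ with $\int e^{uy}a(y,\sigma)\,\nu(dy)<\infty$. The function $K$ is analytic with $K''>0$. The mean is $\mu=K'(\theta)$, and we write $\theta(\mu)$ for the inverse map. A *link* is a $C^\infty$ function $g$ on the mean space with nowhere vanishing derivative.

Every mixture of Bernoulli distributions is Bernoulli, so a binary response can hide any cause. We set this case aside and assume the following throughout.

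**Support condition.** The support of $\nu$ has at least three points. If more than one value of $\sigma$ is allowed, it has an accumulation point in the interior of its convex hull.

This covers non-binary count families with known dispersion, all continuous families, and mixed ones such as the compound Poisson–gamma.

Let $U$ be a non-degenerate random variable and $J$ an open interval, such that $x+U$ lies almost surely in the range of $g$ for each $x\in J$. We think of $x$ and $U$ as the retained and omitted parts of the linear predictor. We say that the model with link $g$ and dispersion $\sigma$ *hides* $U$ if there are a dispersion $\sigma'$ and a function $\widetilde\mu$ such that

$$\mathbb E\left[P_{\theta(g^{-1}(x+U)),\,\sigma}\right]=P_{\theta(\widetilde\mu(x)),\,\sigma'} \tag{1.2}$$

for all $x$ in a dense subset of $J$. We assume nothing about $\widetilde\mu$, and call its inverse $\widetilde g$ the *marginal link*. We write $\rho=\sigma'/\sigma$.

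We regard two models as the same if they differ by an affine change of $y$, a translation of $\theta$, a change of the unit of dispersion, an affine change of the link, or the transfer of a constant between $x$ and $U$. None of these alters $\rho$.

### 1.2 Three ways of hiding a cause

The first two examples are classical, and work for any $\sigma'>\sigma$.

**(N)** The family is $N(\mu,\sigma)$, with $g(\mu)=\widetilde g(\mu)=\mu$ and $U\sim N(0,\sigma'-\sigma)$.

**(G)** The family is gamma with shape $1/\sigma$, with $g(\mu)=\log\mu$, $\widetilde g(\mu)=\log(\rho\mu)$ and $e^U\sim\mathrm{Beta}(1/\sigma',\,1/\sigma-1/\sigma')$. Here (1.2) is the usual identity for the product of independent beta and gamma variables.

For the third, we call a family *size-biased at* $(\sigma,\sigma')$, where $\sigma\neq\sigma'$, if $\nu$ is carried by $(0,\infty)$ and

$$a(y,\sigma)=C\,y\,a(y,\sigma')\quad \nu\text{-a.e.} \tag{1.3}$$

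for a constant $C$. This says that weighting $P_{\theta,\sigma'}$ by $y$ produces $P_{\theta/\rho,\sigma}$. Related characterizations by size-biasing are studied by Pakes et al. [1996].

It is convenient to put

$$A(u)=K(\sigma u)/\sigma,\qquad B(t)=K(\sigma' t)/\sigma',\qquad\text{so that}\qquad B'(t)=A'(\rho t). \tag{1.4}$$

Then $e^A$ and $e^B$ are the Laplace transforms of $a(\cdot,\sigma)\nu$ and $a(\cdot,\sigma')\nu$, and (1.3) is equivalent to $e^A=C(e^B)'$. Taking logarithmic derivatives gives

$$\sigma'\frac{K''(\theta)}{K'(\theta)}=K'(\theta/\rho)-K'(\theta). \tag{1.5}$$

By (1.3) the two transforms have the same abscissa of convergence, so $\Theta$ is $(-\infty,0)$ or $\mathbb R$. The left side of (1.5) is positive, which forces $\Theta=(-\infty,0)$ and $\rho>1$.

**(S)** The family is size-biased at $(\sigma,\sigma')$, with $g(\mu)=K(\rho\,\theta(\mu))$ and $\widetilde g(\mu)=K(\theta(\mu))$, and $-U$ is exponential with mean $\sigma'$.

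**Proposition 1.1.** *In case* (S), *equation* (1.2) *holds for every $x$ in the range of $K$.*

*Proof.* As $\nu$ is carried by $(0,\infty)$, $B$ is increasing with $B(-\infty)=-\infty$. Write $x=\sigma'B(t)$, and let $\sigma u$ be the natural parameter given $U$. Then $B(u)=B(t)+U/\sigma'$. Hence $u$ has distribution function $e^{B(u)-B(t)}$ on $(-\infty,t)$, and so has density $C^{-1}e^{A(u)-B(t)}$. The density of the mixture is therefore

$$\int_{-\infty}^t a(y,\sigma)e^{uy-A(u)}\,\frac{e^{A(u)-B(t)}}{C}\,du=\frac{a(y,\sigma)}{Cy}\,e^{ty-B(t)}=a(y,\sigma')e^{ty-B(t)}.\qquad\square$$

## Section 2
## A classification

Our main result is that these examples are the only ones.

**Theorem 2.1.** *A generalized linear model hides $U$ if and only if it is of the form* (N), (G) *or* (S). *Here the formula for $g$ is required on the interval of conditional means which occur in* (1.2).

In Section 2.1 we show that all the mixing distributions come from a single measure, whose density satisfies a functional equation. We solve this equation in Section 2.2 and identify the links in Section 2.3. Throughout we suppose that (1.2) holds and, changing signs if necessary, that $g$ is increasing.

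### 2.1 The mixing distributions

Put $\psi(v)=\theta(g^{-1}(v))/\sigma$ and $t(x)=\theta(\widetilde\mu(x))/\sigma'$.

**Lemma 2.2.** *Equation* (1.2) *extends to all $x\in J$, and $t$ is an increasing homeomorphism from $J$ onto an open interval $T$. We have $\sigma'\ne\sigma$, and the right side of* (1.2) *determines the mixing distribution uniquely. There is a measure $M$, not depending on $x$, such that*

$$\frac{a(y,\sigma')}{a(y,\sigma)}=\int e^{sy}\,M(ds)\quad\nu\text{-a.e.}, \tag{2.1}$$

*and such that the law $Q_t$ of $\psi(x+U)$, where $t=t(x)$, is given by*

$$\int\varphi\,dQ_t=\int\varphi(t+s)\,e^{A(t+s)-B(t)}\,M(ds). \tag{2.2}$$

*Proof.* On the dense set we have $\widetilde\mu(x)=\mathbb E[g^{-1}(x+U)]$. By monotonicity and dominated convergence, this expectation is finite, continuous and strictly increasing on all of $J$, with values in the mean space. Both sides of (1.2) are then weakly continuous in $x$, which gives the first two claims.

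Fix $x$. In terms of densities, (1.2) reads

$$a(y,\sigma)\int e^{uy-A(u)}\,Q_t(du)=a(y,\sigma')\,e^{ty-B(t)}.$$

So (2.1) and (2.2) hold for the image $M_x$ of $e^{B(t)-A(u)}Q_t(du)$ under $u\mapsto u-t$. As $U$ is non-degenerate, the Laplace transform of $M_x$ is strictly convex. It cannot equal 1 at three points, so $\sigma'\neq\sigma$.

This transform is finite, and hence analytic, on the interior of the convex hull of the support of $\nu$. By the support condition and the identity theorem, it is determined there by (2.1). Uniqueness of Laplace transforms shows that only one measure satisfies (2.1). Thus $M_x$ does not depend on $x$, and the mixing distribution is unique. $\square$

We now use the independence of $U$ from $x$, which says that the $Q_t$ become translates of each other after applying $\psi^{-1}$.

**Lemma 2.3.** *The function $t$ is smooth with $t'>0$. The measure $M$ has a smooth positive density $e^{\ell}$ on an open interval $D$, and no mass elsewhere. Define positive functions $\xi$ and $\tau$ by $\xi(\psi(v))=\psi'(v)$ and $\tau(t(x))=t'(x)$. Then for $t\in T$ and $u-t\in D$ we have $\xi(u)>\tau(t)$ and*

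$$\big(\xi(u)-\tau(t)\big)\,\ell'(u-t)+\xi'(u)+\xi(u)A'(u)=\tau(t)B'(t). \tag{2.3}$$

*If $s_0$ is a finite endpoint of $D$, then $t+s_0\in\Theta/\sigma$ and $\xi(t+s_0)=\tau(t)$ for all $t\in T$.*

*Proof.* See the Appendix. $\square$

### 2.2 Solving the functional equation

There are two cases, according to whether $\ell$ is affine.

**Proposition 2.4.** *If $\ell$ is affine, then the family is size-biased at $(\sigma,\sigma')$.*

*Proof.* We cannot have $D=\mathbb R$, since $Q_t$ would then have a log-convex probability density on $\mathbb R$.

Suppose $s_0$ is a finite endpoint of $D$. Lemma 2.3 gives $\xi(t+s_0)=\tau(t)$, and hence $\xi'(t+s_0)=\tau'(t)$. Letting $u\to t+s_0$ in (2.3), we find

$$A'(t+s_0)=B'(t)-\tau'(t)/\tau(t).$$

As $A'$ is injective, there is only one such endpoint.

After replacing $y$ by $-y$ if necessary, we therefore have $M(ds)\propto e^{cs}\,ds$ on $(-\infty,s_0)$. By (2.1), $y>-c$ almost everywhere, and

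$$a(y,\sigma')/a(y,\sigma)\propto e^{s_0y}/(y+c).$$

We translate $y$ so that $c=0$. Translating $\theta$ by $\theta_0$ multiplies this ratio by $e^{\theta_0(1/\sigma'-1/\sigma)y}$. Since $\sigma'\neq\sigma$, we can choose $\theta_0$ to remove the exponential factor, which leaves (1.3). $\square$

**Proposition 2.5.** *If $\ell$ is not affine, then the family is normal or gamma.*

*Proof.* We will find formulae for $A'$ and $B'$ on small intervals. By analyticity these hold on the whole of their domains, and the relation $B'(t)=A'(\rho t)$ persists for their meromorphic extensions. Recall that $\rho\ne1$.

We first note that

$$A'(u)\text{ is not a rational function of }e^{bu}\text{ for any real }b\neq0. \tag{$\dagger$}$$

Indeed, $e^A$ extends analytically to a vertical strip. If ($\dagger$) failed, its logarithmic derivative would have period $2\pi i/b$, so translation by $2\pi i/b$ would multiply $e^A$ by a constant. By uniqueness of Laplace transforms, $e^{2\pi iy/b}$ would be constant $\nu$-a.e. Then $\nu$ would be carried by an arithmetic progression, contrary to the support condition.

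We work on a small rectangle of pairs $(u,t)$ on which $\ell''(u-t)\neq0$, and put $r=-\ell'''/\ell''$. Applying $\partial_u\partial_t$ to (2.3) gives

$$\xi'(u)+\tau'(t)=r(u-t)\big(\xi(u)-\tau(t)\big). \tag{2.4}$$

After shrinking the rectangle, either $r$ is constant or $r'$ never vanishes.

*Case 1: $r$ is constant.* Then $\xi'-r\xi=-\tau'-r\tau$, so both sides are constant. If $r\neq0$, then $\xi$ is an affine function of $e^{ru}$, and $\ell'(s)$ is an affine function of $e^{-rs}$. Solving (2.3) for $A'(u)$ with $t$ fixed contradicts ($\dagger$).

Hence $r=0$. So $\ell'(s)=Cs+c$ with $C\neq0$, and $\xi'=-\tau'=b$ is constant. If $b\ne0$, then (2.3) shows that $A'$ and $B'$ are rational, with $A'(u)\sim-Cu$ and $B'(t)\sim Ct$ at infinity. This contradicts $B'(t)=A'(\rho t)$. Thus $b=0$, so $A'$ is affine by (2.3), and the family is normal.

*Case 2: $r'\neq0$.* By (2.4), neither $\xi$ nor $\tau$ is constant on an interval, so we may assume that $\xi'\tau'\neq0$. Dividing (2.4) by $\xi-\tau$ and applying $\partial_u+\partial_t$ gives

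$$(\xi''+\tau'')(\xi-\tau)=\xi'^2-\tau'^2. \tag{2.5}$$

Applying $\partial_u\partial_t$ to this gives $\xi'''/\xi'=\tau'''/\tau'$, so both sides equal a constant $\kappa$. Integrating,

$$\xi''=\kappa\xi+c_1,\qquad \xi'^2=\kappa\xi^2+2c_1\xi+d_1, \tag{2.6}$$

and similarly for $\tau$ with constants $c_2,d_2$. Now (2.5) becomes $(c_2-c_1)(\xi+\tau)=d_1-d_2$. Hence $c_1=c_2$ and $d_1=d_2$.

Applying $\partial_u-\partial_t$ to (2.4) then gives $\kappa=2r'+r^2$, and so $r''=-rr'$. Thus $r'$ and $\ell''$ solve the same first order linear equation, which means that $\ell'=c+Cr$ for some constants $c,C$. We substitute this into (2.3) and use (2.4). The variables separate, so that for some constant $d$,

$$A'+c=\frac{d-(C+1)\xi'}{\xi},\qquad B'+c=\frac{d+C\tau'}{\tau}. \tag{2.7}$$

If $\kappa>0$, this contradicts ($\dagger$).

If $\kappa<0$, then $\xi$ and $\tau$ are sinusoids with the same frequency, mean and amplitude. So $\tau(t)=\xi(t+s_1)$ for some $s_1$. As the imaginary part of the argument tends to $+\infty$, both $\xi'/\xi$ and $\tau'/\tau$ tend to $-i\sqrt{-\kappa}$, while $1/\xi$ and $1/\tau$ tend to zero. Comparing limits in $B'(t)=A'(\rho t)$ gives $C=-1/2$. Then (2.7) shows that

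$$A'(t+s_1)=B'(t)=A'(\rho t).$$

So $A'$ is invariant under a dilation of ratio $\rho\neq1$. Its Laurent series at the centre of the dilation must be constant, contradicting $A''>0$.

Hence $\kappa=0$. If $c_1=0$, then $\xi$ is affine and $A'+c$ is a multiple of $1/\xi$. If $c_1\ne0$, then (2.6) shows that $\xi$ and $\tau$ are quadratics which are translates of each other. In this case there are two possibilities to exclude.

- If $A'$ had two distinct poles, so would $B'$. By (2.7) the two pairs of poles would be equally far apart, whereas by (1.4) their distances have ratio $\rho$.
- If $A'$ had a double pole, so would $B'$. By (2.7) the leading Laurent coefficients would be equal, whereas by (1.4) they have ratio $\rho^2$.

So $A'+c$ is a real rational function which vanishes at infinity and has one simple pole. The variance is then proportional to $(\mu+c)^2$, and the family is an affine image of the gamma family. $\square$

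### 2.3 Identifying the link

*Proof of Theorem 2.1.* Sufficiency was shown in Section 1.2. Conversely, Propositions 2.4 and 2.5 show that the family is normal, gamma or size-biased. In the first two cases, the ratio in (2.1) is proportional to $\exp\{(1/\sigma-1/\sigma')y^2/2\}$ or to $y^{1/\sigma'-1/\sigma}$ respectively. A Laplace transform is log-convex, so $\sigma'>\sigma$. In the third case we already know this.

One of (N), (G) and (S) therefore supplies a mixing distribution for the right side of (1.2), and by Lemma 2.2 it is the only one. Denote the link, marginal link and hidden variable of that example by $g_0$, $\widetilde g_0$ and $U_0$. Put $\chi=g_0\circ g^{-1}$, which we may take to be increasing. Then

$$\chi(x+U)\overset{d}{=}\widetilde g_0(\widetilde\mu(x))+U_0\qquad\text{for all }x\in J.$$

Let $u_q$ and $u_q^0$ be the $q$-quantiles of $U$ and $U_0$. Then $\chi(x+u_q)=\widetilde g_0(\widetilde\mu(x))+u_q^0$ for $0<q<1$, and the $u_q$ fill an open interval $I$. Differentiating in $x$ shows that $\chi'(x+u)$ does not depend on $u\in I$. Hence $\chi$ is affine on $J+I$. After an affine change of the link and a shift between $x$ and $U$, we obtain $g=g_0$, $U\overset d=U_0$ and $\widetilde g=\widetilde g_0$. $\square$

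In particular, a hidden variable is either normal or has a half-line as its support. If we require the link to be preserved, only the classical examples survive.

**Corollary 2.6.** *A model hides $U$ with $g(\widetilde\mu(x))$ affine in $x$ if and only if it is of the form* (N) *or* (G).

*Proof.* We need only consider (S). A marginal parameter $\widetilde\theta<0$ arises by mixing over $(-\infty,\widetilde\theta/\rho)$. This interval contains $\widetilde\theta$, so the formula for $g$ applies to the marginal means.

The hypothesis then says that $K(\rho\theta)=bK(\theta)+b_0$ on an interval, and so for all $\theta<0$, where $b>0$. Hence $K'(\theta/\rho)=(\rho/b)K'(\theta)$, and (1.5) shows that $K''$ is proportional to $K'^2$. The family is therefore gamma, and the preceding proof gives (G). $\square$

## Section 3
## Size-biased families other than the gamma

The gamma family is size-biased at $(\sigma,\sigma')$ when $1/\sigma-1/\sigma'=1$. We now show that it is not the only such family, so that case (S) cannot be removed from Theorem 2.1. For $\rho>1$, define

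$$\omega(\rho)=\sqrt{\frac{\rho+1}{\rho-1}},\qquad \Delta(\rho)=\omega(\rho)\log\rho-\arccos(1/\rho).$$

Then $\Delta(1+)=0$, $\Delta(\infty)=\infty$ and

$$\Delta'(\rho)=\omega(\rho)\,\frac{\rho-1-\log\rho}{\rho^2-1}>0. \tag{3.1}$$

So for each integer $n\geq1$ there is a unique $\rho_n$ with $\Delta(\rho_n)=2\pi n$. Numerically, $\rho_1\approx2567$. Since $\Delta(2)<2\pi$, we have $\omega_n:=\omega(\rho_n)<\sqrt3$.

**Theorem 3.1.** *For every $n\geq1$, every neighbourhood of $\rho_n$ contains a $\rho$ with the following property. There is an exponential dispersion family which is not an affine image of the gamma family, and which is size-biased at $(\sigma,\sigma')=(1-1/\rho,\ \rho-1)$. It is defined for all positive dispersions, and its members are infinitely divisible with positive densities on $(0,\infty)$. Both links in* (S) *are analytic bijections from $(0,\infty)$ to $\mathbb R$.*

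In Section 3.1 we rewrite (1.5) as a delay equation and find small periodic solutions. In Section 3.2 we show that they come from probability distributions.

### 3.1 Periodic solutions of a delay equation

Take $\sigma'=\rho-1$, and write $z=\log(-\theta)$ and $w(z)=-\theta K'(\theta)$. Then (1.5) becomes

$$(\rho-1)\frac{w'(z)}{w(z)}=\big(w(z)-1\big)-\rho\,\big(w(z-\log\rho)-1\big). \tag{3.2}$$

This is a delay logistic equation with positive feedback, of the kind studied by Győri et al. [2018]. The gamma family is its equilibrium $w\equiv1$.

The next lemma is a Hopf bifurcation argument (see Hale and Verduyn Lunel [1993]). We prove it directly, as we need a specific rate of decay of the Fourier coefficients. Let $\mathcal B$ be the Banach algebra of real functions $V(x)=\sum_{k\in\mathbb Z}V_ke^{ikx}$ with finite norm $\|V\|=\sum_k|V_k|e^{3|k|}$.

**Lemma 3.2.** *Fix $n\geq1$. For all small $\varepsilon>0$ there are $(\rho,\omega)=(\rho_n,\omega_n)+O(\varepsilon)$ and $V\in\mathcal B$, with $V_0=0$, $V_1=\varepsilon$ and $\|V\|=O(\varepsilon)$, such that $w(z)=1+V(\omega z)$ solves* (3.2).

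*Proof.* When $V_0=0$, both sides of (3.2) have mean zero. Comparing the other Fourier coefficients, we must solve

$$\big(\log(1+V)\big)_k=m_kV_k\quad(k\neq0),\qquad\text{where}\quad m_k(\rho,\omega)=\frac{1-\rho e^{-ik\omega\log\rho}}{(\rho-1)\,ik\omega}. \tag{3.3}$$

We begin with $k=1$. The function $m_1-1$ is a smooth non-vanishing multiple of $e^{\Lambda}-1$, where

$$\Lambda=\tfrac12\log\frac{1+(\rho-1)^2\omega^2}{\rho^2}+i\Big(\omega\log\rho-\arctan\big((\rho-1)\omega\big)-2\pi n\Big).$$

The real part of $\Lambda$ has positive derivative in $\omega$, and vanishes on the curve $\omega=\omega(\rho)$. On this curve the imaginary part is $\Delta(\rho)-2\pi n$. By (3.1), $m_1$ is therefore a diffeomorphism from a neighbourhood of $(\rho_n,\omega_n)$ onto a neighbourhood of $1\in\mathbb C$.

For $|k|\geq2$ we have

$$|m_k|\leq\frac{\rho+1}{2(\rho-1)\omega},$$

and at $(\rho_n,\omega_n)$ this bound equals $\omega_n/2<0.9$. The gradients of the $m_k$ are locally bounded, uniformly in $k$. So on a small neighbourhood, the functions $1/(m_k-1)$ are bounded and Lipschitz, uniformly in $|k|\geq2$.

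Now write $V=\varepsilon(2\cos x+Z)$, where $Z$ belongs to the closed set

$$\mathcal Z=\{Z\in\mathcal B:\ \|Z\|\leq1,\ Z_0=Z_{\pm1}=0\}.$$

For small $\varepsilon$ we have $\log(1+V)=V+\varepsilon^2N(Z)$. By the power series of the logarithm, $N:\mathcal Z\to\mathcal B$ is bounded and Lipschitz, uniformly in $\varepsilon$. Equations (3.3) become

$$m_1(\rho,\omega)=1+\varepsilon N(Z)_1,\qquad Z_k=\frac{\varepsilon N(Z)_k}{m_k(\rho,\omega)-1}\quad(|k|\geq2),$$

the equation for $k=-1$ being the conjugate of the first.

The first equation determines $(\rho,\omega)$ as a Lipschitz function of $Z$, within $O(\varepsilon)$ of $(\rho_n,\omega_n)$. Substituting this into the second gives a fixed point problem for $Z$. The map concerned preserves real functions, as $m_{-k}=\overline{m_k}$, and both its size and its Lipschitz constant are $O(\varepsilon)$. For small $\varepsilon$ it is a contraction of $\mathcal Z$, and so has a fixed point. $\square$

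### 3.2 From periodic solutions to distributions

*Proof of Theorem 3.1.* Take $\varepsilon$ in Lemma 3.2 small enough that $\|V\|<1/2$ and $\pi\omega/2<3$. Define the real function

$$\lambda(y)=1+\sum_{k\neq0}\frac{V_k\,y^{-ik\omega}}{\Gamma(1-ik\omega)},\qquad y>0.$$

For real $b$ we have $|\Gamma(1+ib)|^{-2}=\sinh(\pi b)/(\pi b)\leq e^{\pi|b|}$. Hence $|\lambda-1|\leq\|V\|<1/2$. For $\theta<0$, put

$$K(\theta)=\int_0^\infty\big(e^{\theta y}-e^{-y}\big)\frac{\lambda(y)}{y}\,dy.$$

Integrating term by term,

$$-\theta K'(\theta)=-\theta\int_0^\infty e^{\theta y}\lambda(y)\,dy=1+\sum_{k\ne0}V_k(-\theta)^{ik\omega}=w(\log(-\theta)).$$

So $K$ satisfies (1.5) with $\sigma'=\rho-1$.

For any $\sigma>0$ and $\theta<0$, let $P_{\theta,\sigma}$ be the law of $\sigma R$, where $R\geq0$ is infinitely divisible with no drift and with Lévy density $\sigma^{-1}e^{\theta y}\lambda(y)/y$. Its cumulant generating function is $s\mapsto\{K(\theta+\sigma s)-K(\theta)\}/\sigma$.

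As $\lambda>1/2$, the variable $R$ is the sum of a gamma variable and an independent non-negative infinitely divisible variable with no drift. The latter has $0$ in its support, so $R$ has a positive density on $(0,\infty)$. The laws $P_{\theta,\sigma}$ therefore form a family (1.1). Integrating (1.5) gives $e^A=C(e^B)'$, so the family is size-biased at the stated pair of dispersions.

Since $-\theta K'(\theta)$ lies between $1/2$ and $3/2$, the mean space is $(0,\infty)$ and $K$ maps $(-\infty,0)$ onto $\mathbb R$. This proves the claim about the links. Finally, $w$ is periodic and non-constant, so $K'$ is not rational. Hence the family is not an affine image of the gamma family. $\square$

The variance function of such a family is $\mu^2$ times a non-constant periodic function of $\log\mu$. By Corollary 2.6, omitting the hidden cause changes the link. These families thus arise precisely because the null hypothesis of Essay [2016] leaves the link free.

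Condition (1.3) characterizes the third class, but we have not listed all of its solutions. In particular, we do not know the smallest ratio $\rho$ at which a family other than the gamma can occur.

## Section 4
## Links with invariant prediction

We now return to causal inference. Given a set of environments $\mathcal E$, a set $S\subseteq\{1,\dots,p\}$ is *plausible* if $Y$ given $X_S$ follows one generalized linear model from the given family in every environment. The link, dispersion and coefficients may depend on $S$, but not on the environment. The intersection of the plausible sets is denoted by $S(\mathcal E)$.

Essay [2016, Theorem 4.5] studies the equality $S(\mathcal E)=\mathrm{pa}(Y)$ in additive models, using an intervention on every covariate. Its simulations instead place a generalized linear response among linear Gaussian covariates, a setting for which it has no identifiability result. For many non-binary responses, Theorem 2.1 gives one with a single intervention, for all parameter values and without faithfulness.

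**Theorem 4.1.** *Consider a structural equation model for $(Y,X_1,\dots,X_p)$. Suppose that $Y$ given its parents follows a generalized linear model, with non-zero coefficients and a link onto $\mathbb R$. Suppose that each $X_j$ is an affine function of its parents plus non-degenerate Gaussian noise. Assume that either*

*(i) the family is infinitely divisible and not normal, or*

*(ii) no $X_j$ is a descendant of $Y$, and the model for $Y$ is not normal with an affine link.*

*Let $\mathcal E$ consist of this model together with any interventions which do not act on $Y$. If at least one of them changes the distribution of $Y$, then $S(\mathcal E)=\mathrm{pa}(Y)$.*

*Proof.* The set $\mathrm{pa}(Y)$ is plausible, so we must show that every plausible $S$ contains it. We work in the observational environment. Solving the linear equations gives $X=W+bY$, where $W$ is a non-degenerate Gaussian vector independent of the noise of $Y$. Here $b_j=0$ unless $X_j$ is a descendant of $Y$.

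We claim that $b_S=0$. This is clear under (ii). Under (i), suppose that $b_j\neq0$ for some $j\in S$. Then $|Y|\leq(|X_j|+|W_j|)/|b_j|$, so $\mathbb E[e^{cY^2}\mid X_S]$ is almost surely finite for some $c>0$. However, an infinitely divisible law with non-zero Lévy measure has $\mathbb E[e^{cY^2}]=\infty$ for every $c>0$ [Sato, 1999, Theorem 26.1]. This contradicts the plausibility of $S$, and proves the claim.

Thus $X_S=W_S$, and we can write the linear predictor of $Y$ as $x(X_S)+U$. Here $x$ is affine, and $U$ is Gaussian and independent of $X_S$. If $S$ omits a parent, then $U$ is non-degenerate.

Suppose first that $x$ is constant. Then $Y$ is independent of $X_S$, so the model which makes $S$ plausible has zero slope. Consequently $Y$ has the same distribution in every environment, contrary to assumption.

Otherwise, $x(X_S)$ has full support, and plausibility gives (1.2) on a dense subset of $\mathbb R$. As $U$ is Gaussian, Theorem 2.1 places us in case (N), which we have excluded. So $S$ omits no parent. $\square$

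Condition (i) covers Poisson, negative binomial, gamma and inverse Gaussian responses, with any link onto $\mathbb R$.

Both the binary and the linear normal exceptions are necessary. Let $Y$ have two independent Gaussian parents $X_1$ and $X_2$, and intervene only on $X_1$. The distribution of $Y$ given $X_1$ is then invariant, whatever the family, so invariance alone cannot find $X_2$. In the two exceptional cases, $\{1\}$ is also plausible. In every other case covered by the support condition, Theorem 4.1 shows that it is not.

This is a statement about populations, and it uses the whole conditional distribution specified by the null hypothesis. A test which only compares fitted coefficients across environments need not detect the same failures.

## Appendix

### Proof of Lemma 2.3

Let $D$ be the interior of the convex hull of the support of $M$. It is non-empty because $U$ is non-degenerate. For every $t$ in the open interval $T$, the measure $M$ is carried by $\Theta/\sigma-t$. Hence $t+s\in\Theta/\sigma$ for all $t\in T$ and all real $s$ in the closure of $D$.

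Let $\varphi$ be a smooth function on $\Theta/\sigma$ whose derivative has compact support, and put

$$F(x)=\mathbb E[\varphi(\psi(x+U))],\qquad G(t)=\int\varphi\,dQ_t.$$

Then $F(x)=G(t(x))$. The function $F$ is smooth, with $F'(x)=\int\xi\varphi'\,dQ_{t(x)}$.

To see that $G$ is smooth near a given $t$, split the range of $s$ in (2.2) into a compact part and two tails, on each of which $\varphi(t+s)$ is constant. On the compact part we may differentiate under the integral. On a tail $E$, Fubini's theorem gives

$$\int_Ee^{A(t+s)}\,M(ds)=\int e^{ty}\left(\int_Ee^{sy}\,M(ds)\right)a(y,\sigma)\,\nu(dy).$$

This is a Laplace transform which is finite on $T$, so it is analytic and may also be differentiated under the integral. Therefore

$$G'(t)=\int\Big\{\varphi'(u)+\varphi(u)\big(A'(u)-B'(t)\big)\Big\}\,Q_t(du).$$

Taking $\varphi\equiv1$ shows that $A'$ has mean $B'(t)$ under $Q_t$. Define

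$$H_t(u)=\int_{(u,\infty)}\big(A'(v)-B'(t)\big)\,Q_t(dv).$$

As $A'$ is strictly increasing, $H_t$ is non-negative, unimodal and positive on $t+D$. In particular, it is bounded away from zero on compact subsets of $t+D$. By Fubini's theorem,

$$G'(t)=\int\varphi'\,dQ_t+\int\varphi'(u)H_t(u)\,du.$$

Choose $\varphi'\geq0$ with $\int\varphi'\,dQ_t>0$. Then $F'$ and $G'$ are both positive at the points concerned. Since $t(x)$ is continuous, the inverse function theorem shows that it is smooth with $t'>0$.

The identity $F'(x)=t'(x)G'(t(x))$ holds for every $\varphi$ as above. It therefore gives the equality of measures

$$\big(\xi(u)-\tau(t)\big)\,Q_t(du)=\tau(t)H_t(u)\,du. \tag{A.1}$$

Suppose that $\xi(u_0)=\tau(t)$ for some $u_0\in t+D$. As $\xi$ is smooth, (A.1) would make $Q_t$ dominate a positive multiple of $du/|u-u_0|$ near $u_0$. This is impossible for a probability measure. Hence $\xi>\tau(t)$ on $t+D$, and there $Q_t$ has the positive density

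$$q_t=\frac{\tau(t)H_t}{\xi-\tau(t)}.$$

It follows that $H_t$ is continuous on $t+D$, and then that $H_t'=-(A'-B'(t))\,q_t$. Alternating between these two relations shows that $q_t$ is smooth. By (2.2), $q_t(u)=e^{A(u)-B(t)+\ell(u-t)}$ for a smooth function $\ell$ on $D$. Differentiating (A.1) in $u$ and dividing by $q_t$ gives

$$\xi'+(\xi-\tau)(A'+\ell')=-\tau(A'-B'),$$

which is (2.3).

Finally, let $s_0$ be a finite endpoint of $D$. Then $t+s_0$ is an endpoint of the support of $Q_t$. Hence $t(x)+s_0=\psi(x+v_0)$, where $v_0$ is the corresponding endpoint of the support of $U$. Differentiating in $x$ gives $\xi(t+s_0)=\tau(t)$. Moreover,

$$\mathbb P(U=v_0)=M(\{s_0\})\,e^{A(t+s_0)-B(t)}\qquad\text{for all }t\in T.$$

If this were positive, then $A'(t+s_0)=B'(t)=A'(\rho t)$ throughout $T$. This is impossible, as $A'$ is injective and $\rho\neq1$. So $M$ has no mass outside $D$. $\square$
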